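# Exact Exponents of PCA with Robust Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust variants of principal component analysis fit an $r$-dimensional subspace to $n$ points in $\mathbb R^d$ by minimizing a sum of losses that grow more slowly than the squared distance. We ask how the choice of the loss affects the time needed to find a global optimum to $L$ bits in fixed dimension, and we prove a dichotomy for concave semialgebraic losses.

If the loss is analytic away from zero, as for the sum of distances or the pseudo-Huber loss, then time $n^{r+\delta}L^{O(1)}$ suffices for every $\delta>0$. The exponent of $n$ does not depend on $d$. If the loss is spliced from analytic pieces, as Huber's and Tukey's are, then the exponent is $r(d-r)$, no matter how many derivatives agree where the pieces meet. Under the Strong Exponential Time Hypothesis, both exponents are optimal for every such loss and all fixed $r<d$.

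## 1 Introduction

**Problem statement and motivation.** Principal component analysis (PCA) fits a subspace to data by least squares, so one remote point can ruin the fit. A standard remedy is to apply a slowly growing function $\rho$ to each squared distance [9, 16]. Write $t_p(U)$ for the squared distance from a point $p$ to a linear subspace $U$.

> **$\rho$-PCA**
>
> *Input:* A multiset $X$ of $n$ points in $\mathbb R^d$ and an integer $L\ge\log_2 n$. All coordinates are multiples of $2^{-L}$ of absolute value at most $2^L$.
>
> *Task:* Let $F(U)=\sum_{p\in X}\rho(t_p(U))$, and let $\mathsf{Opt}$ be its minimum over $r$-dimensional subspaces. Compute $\mathsf{Opt}$ within $2^{-L}$, and a subspace $U$ with $F(U)\le\mathsf{Opt}+2^{-L}$.

For $\rho(t)=\min(t,\tau)$, each point is either fitted or discarded at price $\tau$. This is the penalty form of *PCA with Outliers*, for which Fomin, Golovach, Panolan and Simonov [10] gave an $n^{O(d^2)}$ algorithm. But a user of robust PCA is free to choose the loss. Is a quadratic exponent the price of robustness, or only of a particular formulation?

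Throughout, $\rho$ and $1\le r<d$ are fixed. The *exponent* of $\rho$ is the infimum of all $e$ such that $\rho$-PCA is solvable in time $n^eL^{O(1)}$. A *loss* is a nonzero, continuous, nondecreasing function on $[0,\infty)$ with $\rho(0)=0$ whose graph is semialgebraic over $\mathbb Q$. We call a loss

- *robust* if it is concave and $\rho(t)=o(t)$ at infinity;
- *smooth* if it is real analytic on $(0,\infty)$;
- *spliced* if it is not smooth, but $[0,\infty)$ is a union of finitely many closed intervals, on each of which $\rho$ agrees with a function analytic in a neighborhood of that interval.

Concavity is the usual condition under which a loss amounts to discarding points fractionally [3].

**Related work.** Fomin et al. [10] prescribe the number of outliers. They enumerate the cells of an arrangement in the space of subspaces, and they exclude time $f(d)n^{o(d)}$ under the Exponential Time Hypothesis. Dahiya et al. [8] study approximation and further parameters.

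For the sum of distances and related objectives, $(1+\varepsilon)$-approximations in arbitrary dimension take time exponential in a power of $r/\varepsilon$, and high accuracy is NP-hard [7, 23]. In fixed dimension, the schemes of Har-Peled [13] and Vigneron [24] are polynomial in $1/\varepsilon$, hence exponential in the number of correct bits. The sum of distances to a hyperplane can be minimized exactly, because some optimal hyperplane is spanned by data points [14]. This fails in higher codimension, and already the median line in $\mathbb R^3$ is treated by branch and bound [4]. We know of no earlier algorithm for this objective that is polynomial in $n$ and $\log(1/\varepsilon)$ for all fixed $r$ and $d$.

Munteanu, Omlor and Phillips [19] give conditional lower bounds in fixed dimension for linear classification. Li, Wang and Woodruff [17] separate even $p$ from other $p$ for the space complexity of $\ell_p$ subspace sketches. The same separation appears below for running time.

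**Our results.** We prove that, under the Strong Exponential Time Hypothesis (SETH), **every smooth robust loss has exponent $r$, and every spliced robust loss has exponent $r(d-r)$.** The algorithms are deterministic and unconditional.

| Loss | $\rho(t)$ | Exponent |
|---|---|---|
| Sum of distances | $\sqrt t$ | $r$ |
| Pseudo-Huber | $\sqrt{1+t}-1$ | $r$ |
| Geman–McClure | $t/(1+t)$ | $r$ |
| Huber | $t$ for $t\le1$, then $2\sqrt t-1$ | $r(d-r)$ |
| Tukey's biweight | $1-(1-t)_+^3$ | $r(d-r)$ |
| Truncated square | $\min(t,1)$ | $r(d-r)$ |

For example, fitting a plane in $\mathbb R^6$ has exponent $2$ for the pseudo-Huber loss and $8$ for the Huber loss. Softening the outlier threshold by a spline does not lower the exponent, while using a single analytic formula does.

The reason is geometric. A smooth loss is delicate only when the subspace passes near a data point, and $r$ points determine a subspace. A breakpoint defines a hypersurface in the space of subspaces, and it takes $r(d-r)$ such hypersurfaces to determine one.

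The main difficulty in the lower bounds is that a breakpoint of high order has a tiny effect on the objective. To expose this effect, we build unweighted point sets whose objective is very flat near its global minimum.

The results are theoretical, since the degree of the polynomial in $L$ depends on $d$ and on the slack in the exponent. For robust losses that are neither smooth nor spliced, such as $\min(\sqrt t,1)$, we only place the exponent between $r$ and $r(d-r)$. We do not determine the exponent for a prescribed number of outliers.

## 2 Polynomial algorithms for bounded dimension

### 2.1 Preliminaries

Put $s=d-r$ and $D=rs$. Vectors are rows, and $|\cdot|$ is the Euclidean or Frobenius norm. The letters $c$ and $C$ denote positive constants that may change between occurrences.

Let $P_U$ be the orthogonal projector onto $U^\perp$, so that $t_p(U)=pP_Up^\top$ is linear in $P_U$. For $B\in\mathbb R^{r\times s}$, let $U_B=\{(x,xB):x\in\mathbb R^r\}$. For $p=(x,y)$ and bounded $B$,

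$$t_p(U_B)=(y-xB)(I+B^\top B)^{-1}(y-xB)^\top=|y|^2-2xBy^\top+O(|p|^2|B|^2).\tag{1}$$

After a permutation of coordinates, every subspace is $U_B$ with $B\in[-1,1]^{r\times s}$. We call these cubes *charts*.

A loss is analytic outside a finite set $\Sigma$, in which we include $0$. It has convergent Puiseux expansions on each side of a point of $\Sigma$ and at infinity. In particular,

$$|\rho(t)-\rho(t')|\le C(1+t+t')^C|t-t'|^{1/C}.\tag{2}$$

We use three known results.

**Proposition 1** ([2]). *For a fixed number of real variables, quantifier elimination and finding a point in a nonempty semialgebraic set take time polynomial in the size of the formula, the degrees and the bit length.*

**Proposition 2** ([18], with the oracle supplied by Proposition 1). *Fix a semialgebraic family of ranges. Given $n$ points of bit length $L^{O(1)}$ and $k\ge2$, in time $nk^{O(1)}L^{O(1)}$ one can compute*

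- *a net: a subset of size $O(k\log k)$ that meets every range containing more than $n/k$ points;*
- *an approximation: a subset of size $O(k^2\log k)$ that gives the fraction of points in every range within $1/k$.*

**Proposition 3** ([12]). *For $n$ nonzero polynomials of bounded degree on $\mathbb R^D$ and $k\ge1$, there is a nonzero polynomial of degree at most $k$ such that the complement of its zero set has at most $Ck^D$ components, each meeting at most $Cn/k$ of the given zero sets.*

Put $\varepsilon=2^{-2L-3}$ and $\eta=2^{-CL}$ with $C$ large, and let $\gamma>0$ be a small constant. An interval $I\subseteq[0,2^{O(L)}]$ with dyadic endpoints of $O(L)$ bits is *short* if its length satisfies $|I|\le\gamma(\operatorname{dist}(I,\Sigma)+\eta^2)$.

**Lemma 1.** *For a short interval $I$, one can compute in time $L^{O(1)}$ a polynomial of degree $O(L)$ with dyadic coefficients that is within $\varepsilon$ of $\rho$ on $I$.*

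*Proof.* If $\operatorname{dist}(I,\Sigma)\le\eta^2$, a constant suffices by (2). Otherwise $\rho$ is holomorphic and bounded by $2^{O(L)}$ on the disc of radius $4|I|$ about the midpoint of $I$. This follows from the Puiseux expansions near $\Sigma$ and infinity, and from compactness elsewhere.

Hence the Taylor polynomial of degree $k$ has error $2^{O(L)}8^{-k}$ on $I$. Interpolation at $k+1$ equally spaced nodes loses a factor of at most $2^{k+1}$. Take $k=O(L)$, evaluate $\rho$ at the nodes by Proposition 1, and round the coefficients. ∎

### 2.2 Algorithms

Both algorithms build a tree by geometric divide and conquer [6]. As in the fast multipole method [11], terms that are well behaved on a region are merged into one polynomial.

A node holds a semialgebraic region of subspaces, a list of active terms, and a polynomial $Q$ in the entries of $P_U$ that accounts for the other terms. Since $Q$ has degree $O(L)$ and a constant number of variables, adding a term costs $L^{O(1)}$. The leaves will have the following properties.

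1. Their regions cover a dense set of subspaces and have descriptions of size $L^{O(1)}$.
2. On the region of a leaf, $|Q-F|\le n\varepsilon$.

At each leaf and in each chart, binary search with Proposition 1 minimizes $Q$ within $\varepsilon$ in time $L^{O(1)}$. We take the best point found and round it to $O(L)$ bits. By (2), this solves $\rho$-PCA. It remains to build the tree.

First let $\rho$ be smooth, so that $\Sigma=\{0\}$. Put $e_p(U)=\operatorname{dist}(p,U)+\eta$. A point $p$ is *settled* on a set of subspaces if $e_p$ varies there by a factor of at most $1+\gamma/20$. The values of $t_p$ then lie in a short interval.

A *cell* is a set of the form
$$\{U:\ P_U\in\mathcal B_0,\ \ b_1P_U\in\mathcal B_1,\ \dots,\ b_rP_U\in\mathcal B_r\},$$
where $b_a\in\mathbb R^d$ and the $\mathcal B_a$ are axis-parallel boxes. Cells form a fixed semialgebraic family. The next lemma uses a weighted form of the maximum-volume argument familiar from column selection [5].

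**Lemma 2.** *For a set $Y$ of $k\ge1$ input points, one can compute in time $(kL)^{O(1)}$ a cover of all subspaces by $O((kL)^r)$ cells, on each of which all points of $Y$ are settled.*

*Proof.* Add the standard basis to $Y$, and let $\beta$ be a small power of two. Enumerate all choices of

- points $b_1,\dots,b_r\in Y$ and powers of two $\sigma_1,\dots,\sigma_r\in[\eta,2^{O(L)}]$;
- a box $\mathcal B_0$ of the grid of side $\beta$ in $[-1,1]^{d\times d}$;
- for each $a$, a box $\mathcal B_a$ of the grid of side $\beta\sigma_a$ in $[-2\sigma_a,2\sigma_a]^d$.

This gives $O((kL)^r)$ cells. Keep those on which all of $Y$ is settled.

We show that every $U$ lies in a kept cell. Write $e_p=e_p(U)$, and let $\bar p$ be the projection of $p$ on $U$. Choose $b_1,\dots,b_r\in Y$ maximizing the volume spanned by the vectors $\bar b_a/e_{b_a}$. This volume is positive. By Cramer's rule, each $p\in Y$ satisfies $\bar p=\sum_ac_a\bar b_a$ with $|c_a|\le e_p/e_{b_a}$. The vector $z=p-\sum_ac_ab_a$ is orthogonal to $U$, so
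$$|z|=|zP_U|\le(r+1)e_p.$$

Choose $\sigma_a\le e_{b_a}<2\sigma_a$, and choose boxes containing $P_U$ and the vectors $b_aP_U$. For every $U'$ in the resulting cell,
$$|p(P_{U'}-P_U)|\le\sum_a|c_a|\sqrt d\,\beta\sigma_a+d\beta|z|\le(2r+1)d\beta e_p.$$
Thus $p$ is settled if $\beta$ is small enough. ∎

**Theorem 1.** *For every smooth loss $\rho$ and every $\delta>0$, $\rho$-PCA is solvable in time $n^{r+\delta}L^{O(1)}$.*

*Proof.* Let $k=\max(2,\lceil n^{\delta'}\rceil)$ for a small $\delta'>0$. At the root, all points are active and $Q=0$.

Consider a node with $n'>0$ active points. Compute a net of them by Proposition 2, where a range is the set of points not settled on a given cell. Apply Lemma 2 to the net. Each cell gives a child, whose region is the intersection of the cell with the parent's region. For each active point settled on the cell, substitute $t_p(U)$ into the polynomial of Lemma 1 and add the result to $Q$. The other points stay active. They lie in a range that misses the net, so there are at most $n'/k$ of them.

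The depth is at most $1/\delta'+1$, and a node has $k^rL^{O(1)}$ children. Every level $i$ has $k^i\le nk$, so the work on it is
$$k^{ri}(n/k^i+1)\,k^{O(1)}L^{O(1/\delta')}\le n^rk^{O(1)}L^{O(1/\delta')}.$$
The exponent in $k^{O(1)}$ does not depend on $\delta'$, and the theorem follows. ∎

The proof also covers the Cauchy loss $\log(1+t)$ and the Welsch loss $1-e^{-t}$. They are efficiently computable, satisfy (2), and are holomorphic with polynomial growth in the right half-plane. Hence Lemma 1 holds for them.

**Theorem 2.** *For every loss $\rho$ and every $\delta>0$, $\rho$-PCA is solvable in time $n^{r(d-r)+\delta}L^{O(1)}$.*

*Proof.* Discard zero points and work in one chart at a time. Cut $[0,d4^L]$ at $a_1<a_2<\cdots$ into $O(L)$ short intervals. Lemma 1 gives an approximation
$$q_0(t)+\sum_i[t>a_i]\,(q_i-q_{i-1})(t)$$
of $\rho$. The terms $q_0(t_p)$ enter $Q$ at the root. Each of the other $O(nL)$ terms has a *test polynomial* $\det(I+B^\top B)(t_p(U_B)-a_i)$, which is nonzero and has bounded degree. A term *crosses* a set unless its test polynomial has constant nonzero sign there.

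We apply Proposition 3 through a constant-size sample, following [1]. Fix a large constant $k$. By cylindrical decomposition, all components arising in Proposition 3 belong to one fixed semialgebraic family $\mathcal G$. At a node, use Proposition 2 to compute an approximation of the active terms, where a range consists of the terms crossing a member of $\mathcal G$.

By Proposition 3, there are at most $Ck^D$ members of $\mathcal G$ with dense union, each crossed by at most a $C/k$ fraction of the sample. This is a first-order condition of constant size. So Proposition 1 finds such members, and describes them by rational polynomials, in time $L^{O(1)}$.

Each member, intersected with the parent's region, gives a child. At most a $(C+1)/k$ fraction of the active terms cross it and stay active. Of the others, those with positive sign are added to $Q$.

The depth is $O(L)$, and each level adds constraints computed from a constant number of test polynomials. Thus regions have descriptions of size $L^{O(1)}$. The time for $u$ active terms satisfies
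$$\mathcal T(u)\le Ck^D\,\mathcal T((C+1)u/k)+uL^{O(1)}.$$
For large $k$ this gives $\mathcal T(u)\le u^{D+\delta}L^{O(1)}$. ∎

## 3 SETH lower bounds

SETH [15] asserts that there is no $\delta>0$ such that, for every $q$, the problem $q$-SAT with $N$ variables is solvable in time $O(2^{(1-\delta)N})$. Below, $q$ is fixed and $o(\cdot)$ refers to $N\to\infty$.

Our reductions share one format. Let $T=2^{N/D+o(N)}$ and fix any $\gamma>0$. In time $T^{1+\gamma+o(1)}$ we produce a point set and a threshold. The optimum is below the threshold if the formula is satisfiable and above it otherwise, with a margin of $T^{-O(1)}$. The coordinates are efficiently approximable reals of size $T^{O(1)}$. By (2), they can be rounded to $L=O(\log T)$ bits.

Suppose that $D\ge2$ and that some algorithm runs in time $n^{D-\delta}L^{O(1)}$, where $0<\delta<1$. With $\gamma=\delta/D$, it solves $q$-SAT in time $2^{(1-\gamma^2)N+o(N)}$. Such a reduction therefore shows that the exponent is at least $D$. The lower bound $1$ is trivial, since an algorithm must find the only nonzero point if there is just one.

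### 3.1 Encoding a formula

A *form* is a function $f(Z)=xZu^\top$ on $\mathbb R^{r\times s}$, where $x$ and $u$ are unit vectors. By (1), forms are what one point measures to first order. Encoding assignments by residues is classical, see [20]. Here we read the residues using only forms.

**Lemma 3.** *From a $q$-CNF formula one can compute, in time $T^{1+o(1)}$, forms $f_1,\dots,f_m$ and sets $A_1,\dots,A_m\subset[-T,T]$. Here $T=2^{N/D+o(N)}$, $N\le m\le N^{O(1)}$, and the elements of each $A_l$ are at least $2$ apart. Moreover:*

- *if the formula is satisfiable, some $Z$ with $|Z|\le T$ has $f_l(Z)\in A_l$ for all $l$;*
- *otherwise every real $Z$ has $\operatorname{dist}(f_l(Z),A_l)\ge1$ for some $l$.*

*Proof.* Let $g=\lceil\sqrt N\rceil$. Split the variables into $Dg$ blocks of size at most $w=\lceil N/(Dg)\rceil$, and assign $g$ blocks to each matrix entry. Give the blocks distinct primes in $[2^w,2^{w+1}]$.

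An integer matrix $Z$ encodes an assignment: a block with entry $(a,b)$ and prime $p$ takes the last bits of $Z_{ab}\bmod p$. By the Chinese remainder theorem, every assignment is encoded with entries of size at most $2^{N/D+O(\sqrt N)}$.

A clause meets at most $q$ blocks, with entries $(a_i,b_i)$ and primes $p_i$. The product of these primes is at most $P=2^{q(w+1)}$. Choose integer vectors $x,u$ with entries in $[0,P)$ that are congruent modulo each $p_i$ to the basis vectors $e_{a_i},e_{b_i}$. Then
$$xZu^\top\equiv Z_{a_ib_i}\pmod{p_i}\quad\text{for all } i.$$
So the clause holds exactly when $xZu^\top$ lies in an explicit periodic set of integers. Add the constraints $Z_{ab}\in\mathbb Z$.

Suppose that a real $Z$ meets all constraints within $1/(4DP^2)$. Rounding $Z$ changes each $xZu^\top$ by at most $1/4$, so the rounded matrix meets all constraints exactly.

Finally, divide each constraint by $|x||u|\le DP^2$, and scale $Z$ and all the sets by $8D^2P^4$. Let $T$ bound the norms of the scaled encodings, and truncate the sets to $[-T,T]$. Repeat constraints if $m<N$. ∎

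Next we express these constraints as a signed sum of translates of a homogeneous function.

**Lemma 4.** *Let $\phi(z)=|z|^\alpha$ with $\alpha>0$ rational and not an even integer, or let $\phi(z)=\kappa z_+^\alpha$ with $\alpha$ a positive integer and $\kappa\ne0$ algebraic. After enlarging $T$ by a factor $N^{O(1)}$, one can compute $\Gamma\ge m^2$ and integers $c_{l,i}$ for $|i|\le T$, with $|c_{l,i}|\le C_0=O(1)$ and $\sum_ic_{l,i}=0$, such that*
$$H(Z)=\sum_{l,i}c_{l,i}\,\phi(f_l(Z)-i)$$
*has the following properties. If the formula is satisfiable, then $H(Z)\le-(m-\frac14)\Gamma$ for some $|Z|\le T$. Otherwise $H(Z)\ge-(m-\frac34)\Gamma$ for all $Z$.*

*Proof.* Let $k=\lceil\alpha\rceil+2$ and $\psi(z)=\pm\sum_{i=0}^k(-1)^i\binom ki\phi(z-i)$. This function is Hölder continuous and $O(|z|^{-2})$ at infinity. It is nonzero, because exactly one summand fails to be analytic at $0$. Choose the sign so that its minimum $\psi(z_0)$ is negative.

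Let $M$ be a large constant power of $m$, and put $\Gamma=|\psi(z_0)|M^\alpha$. For $a\in A_l$, let $i_a$ be an integer within $1$ of $M^2a-Mz_0$. By homogeneity, the identity
$$M^\alpha\sum_{a\in A_l}\psi\Big(\frac{z-i_a}M\Big)=\sum_ic_{l,i}\,\phi(z-i)$$
defines integers $c_{l,i}$ with sum zero and $|c_{l,i}|\le2^k$.

For any $z$, the terms with $|z-M^2a|\ge M^2$ contribute $O(\Gamma/M^2)$ in total. There is at most one other term, and it is at least $-\Gamma$. If $z=M^2a$, that term is $-\Gamma(1-M^{-\Omega(1)})$. For our choice of $M$, the errors are at most $\Gamma/(4m)$ for each $l$. Now apply Lemma 3 to $Z/M^2$. ∎

Some coefficients $c_{l,i}$ are negative. We therefore need a background configuration from which points can be removed. Its objective must be almost constant on the relevant region and must not drop below that level elsewhere.

### 3.2 The lower bound $r$

By the expansion at infinity, every loss satisfies $\rho(t)\sim ct^{\alpha/2}$ for some rational $\alpha\ge0$. Robust losses have $\alpha<2$.

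**Theorem 3.** *Assume SETH. If $\alpha$ is not a positive even integer, then the exponent of $\rho$ is at least $r$.*

*Proof.* We may assume $d=r+1$, so $D=r$. Indeed, padding the points with zeros preserves $\mathsf{Opt}$, since projecting a subspace onto $\mathbb R^{r+1}$ increases no distance. Represent $U$ by a unit normal $v=(v',v_d)$, and write $f_l(Z)=\langle x_l,Z\rangle$.

*Bounded losses.* Normalize $\sup\rho=1$. Take the points $\Lambda(x_l,-\eta a)$ for all $l$ and $a\in A_l$, and let $n_1$ be their number. Add $2n_1$ copies of each of $\lambda e_1,\dots,\lambda e_r$, where $\rho(\lambda^2/(2r))\ge1/2$. By the Puiseux expansions we can choose $1/\eta$ and $\Lambda$ of size $T^{O(1)}$ with
$$2rn_1\,\rho(\lambda^2\eta^2T^2)\le\tfrac14,\qquad \rho(\Lambda^2\eta^2/2)\ge1-\tfrac1{4n_1}.$$

If $|v'|^2\ge1/2$, the added points cost at least $n_1$. Otherwise write $v'=v_d\eta Z$. The point $\Lambda(x_l,-\eta a)$ is then at distance $\Lambda\eta|v_d|\,|f_l(Z)-a|$. For a satisfiable formula, $m$ of these distances can vanish, so $\mathsf{Opt}\le n_1-m+\frac14$. For an unsatisfiable one, at most $m-1$ points have $|f_l(Z)-a|<1$, so $\mathsf{Opt}\ge n_1-m+\frac34$.

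*Unbounded losses.* It suffices to treat objectives $\sum_pw_p|\langle p,v\rangle|^\alpha$ with weights $w_p\ge0$. To see this, replace $p$ by $\Lambda w_p^{1/\alpha}p$. Since $\rho(t)=ct^{\alpha/2}+O(1+t^{\alpha'/2})$ for some $0\le\alpha'<\alpha$, a large $\Lambda=T^{O(1)}$ makes the lower-order terms negligible.

**Claim 1.** *For every integer $k>\alpha$ there are a polynomial $\chi\ge1$, a finitely supported random vector $g\in\mathbb R^r$ that is not identically zero, and a number $\theta$ with the following property. For an independent standard Gaussian $\xi$ and all unit $v$,*
$$0\le\mathbb E\big[\chi(\xi)\,|\langle g,v'\rangle-\xi v_d|^\alpha\big]-\theta\le C|v'|^{2k}.\tag{3}$$

*Proof.* First let $g$ be a standard Gaussian vector. Take for $\chi$ the Hermite polynomial of even degree $i$. Conditioning on the Gaussian variable inside the absolute value shows that the expectation equals
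$$v_d^i\;\mathbb E[\chi(\xi)|\xi|^\alpha]=v_d^i\;\alpha(\alpha-2)\cdots(\alpha-i+2)\;\mathbb E|\xi|^\alpha.$$
The coefficient is nonzero. Hence some even polynomial $\chi$ gives the expectation $(1-v_d^2)^k(2\pm v_d^2)$. Choose the sign so that $\chi$ has positive leading coefficient, and add a constant to make $\chi\ge1$. The expectation is now a constant $\theta$ plus a function between $|v'|^{2k}$ and $3|v'|^{2k}$.

Replace the law of $g$ by the product Gauss–Hermite rule with $K\ge k+2$ nodes per coordinate. It preserves all moments of degree below $2K$. The function $z\mapsto\mathbb E[\chi(\xi)|z-\xi|^\alpha]$ has a bounded derivative of order $2k+2$. By Taylor's theorem, the replacement changes the expectation by $O(|v'|^{2k+2})$ for $|v'|\le1/2$, uniformly in $K$.

The change is thus at most $|v'|^{2k}/2$ near $v'=0$. As $K\to\infty$, the rule converges to the Gaussian law together with all moments, so the change tends to zero uniformly on the sphere. A large constant $K$ gives (3). ∎

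Let $\mu$ be $\chi$ times the Gaussian density, and put $h=T^{-1-\gamma}$. Discretize (3) by the points $(g,-hi)$ with weights $\Pr[g]\,h\mu(hi)$, for $|hi|\le\log(1/h)$. We check that the error is $O(h^{1+\alpha})$ uniformly in $v$.

Let $G(t)=\mu(t)|z-t|^\alpha$. Consider a finite difference of $G$ of fixed order greater than $\alpha+1$ and step $\sigma\le1$. Its $L^1$ norm is $O((1+|z|)^\alpha\sigma^{1+\alpha})$: bound it directly within $O(\sigma)$ of $z$, and by the derivative of that order elsewhere. Taking $\sigma=\pi/|\omega|$ gives
$$\hat G(\omega)=O\big((1+|z|)^\alpha|\omega|^{-1-\alpha}\big).$$
By Poisson summation, $h\sum_iG(hi)=\int G+O((1+|z|)^\alpha h^{1+\alpha})$. Apply this with $z=\langle g,v'\rangle/v_d$ and multiply by $|v_d|^\alpha$. The omitted Gaussian tail is smaller than every power of $h$.

Fix a nonzero value $g_0$ of $g$. For each $l$, take a copy of the configuration under an orthogonal map of $\mathbb R^r$ that sends $g_0$ to $|g_0|x_l$. For $|i|\le T$, the point $(|g_0|x_l,-hi)$ has weight $\Omega(h)$. Add $c_1hc_{l,i}$ to this weight, where the constant $c_1>0$ is small enough to keep it positive.

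Write $v'=v_dhZ/|g_0|$. The total objective is
$$m\theta+w(v)+h^{1+\alpha}\big(c_1|v_d|^\alpha H(Z)+O(m)\big),\qquad 0\le w(v)\le Cm|v'|^{2k}.$$

Choose $k$ with $2k\gamma\ge(1+\gamma)(1+\alpha)$. For $|Z|\le T$ we then have $w(v)=O(mh^{1+\alpha})$ and $|v_d|^\alpha=1-o(1/m)$. Recall that $\Gamma\ge m^2$. A satisfiable formula therefore gives a value of at most $m\theta-c_1h^{1+\alpha}(m-\frac13)\Gamma$. For an unsatisfiable one, every value is at least $m\theta-c_1h^{1+\alpha}(m-\frac23)\Gamma$, the case $v_d=0$ following by continuity. ∎

### 3.3 The lower bound $r(d-r)$

Let $\rho$ be spliced. By scaling the data, assume that its first breakpoint is $1$. Let $\rho_-$ and $\rho_+$ be the analytic branches to its left and right. For some integer $j\ge1$ and some $\kappa\ne0$,
$$\rho_+(t)-\rho_-(t)=\kappa(t-1)^j+O(|t-1|^{j+1}).$$

Fix a rational $R>1$ close to $1$. We require that $\rho_-$ be analytic on $[0,R^2]$, that $\rho=\rho_+$ on $[1,R^2]$, and that on $[2-R^2,R^2]$ the branch $\rho_+$ be analytic and the error term above be at most half the main term.

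Let $\mathbb B$ be the open ball of radius $R$ in $\mathbb R^d$. For a signed measure or density $\sigma$ on $\mathbb B$, put $F_\sigma(U)=\int\rho(t_p(U))\,d\sigma(p)$. With independent uniform unit vectors $x\in\mathbb R^r$ and $u\in\mathbb R^s$, define
$$\Phi_k(B)=\mathbb E\,(xBu^\top)^k,\qquad \Omega_k(U)=\mathbb E\,t_{(x,0)}(U)^k\qquad(k\ge1).$$
The polynomial $\Phi_k$ is zero for odd $k$ and positive definite for even $k$. The function $\Omega_k$ vanishes only at $U_0$. By (1), $\Omega_k(U_B)$ is a positive multiple of $\Phi_{2k}(B)$ plus $O(|B|^{2k+2})$.

**Lemma 5.** *For every $k$ there is a bounded continuous density $g_k$ on $\mathbb B$, invariant under $O(r)\times O(s)$, with $F_{g_k}=\Omega_k$.*

*Proof.* Let $\omega$ be uniform on the unit sphere. The law of $t_\omega(U)$ is a beta distribution independent of $U$. Let $\pi_i$ be its orthonormal polynomials.

Averaging a polynomial of degree $e$ in $\omega$ over the stabilizer of $U$ gives a polynomial in $t_\omega(U)$ of degree at most $e/2$. Hence $\pi_i(t_\omega(U))$ is orthogonal to all polynomials of degree below $2i$. It follows that $\pi_i(t_\omega(U_0))$ and $\pi_{i'}(t_\omega(U))$ are orthogonal for $i\neq i'$. Therefore, for every continuous $\varphi$,
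$$\mathbb E\big[\pi_i(t_\omega(U_0))\,\varphi(t_\omega(U))\big]=\langle\varphi,\pi_i\rangle\,Y_i(U),\tag{4}$$
where $Y_i$ does not depend on $\varphi$.

Average $t_\omega(U)^k$ over the stabilizer of $U_0$, expand the result in the $\pi_i(t_\omega(U_0))$, and evaluate at $t_\omega(U_0)=0$. By (4), this writes $\Omega_k$ as a linear combination of $Y_0,\dots,Y_k$.

It remains to realize each $Y_i$. We claim that $\langle\rho(a\,\cdot),\pi_i\rangle\ne0$ for some $a\in(0,R^2)$. Suppose it vanishes for all $a\le1$. Then $\langle\rho_-(a\,\cdot),\pi_i\rangle$ vanishes for all $a<R^2$, by analyticity. For $a$ slightly above $1$, the function $(\rho-\rho_-)(at)$ has one sign and is supported near $t=1$, where $\pi_i$ has no zero. This proves the claim.

By (4), a suitable continuous function of $|p|$ supported near $\sqrt a$, multiplied by $\pi_i(t_p(U_0)/|p|^2)$, realizes $Y_i$. ∎

We next pass from densities to finite sets, which requires separating the effect of the breakpoint.

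Call $p=(x,y)\in\mathbb B$ *regular* if $|y|\ne1$. Every point we use carries a *branch*. Unless stated otherwise, this is $\rho_-$ if $|y|<1$ and $\rho_+$ if $|y|>1$. For small $B$, write
$$F_\sigma(U_B)=\tilde F_\sigma(B)+K_\sigma(B),$$
where $\tilde F_\sigma$ evaluates every point with its branch. The function $\tilde F_\sigma$ is analytic. Its *jet* $J(\sigma)$ is the sum of its Taylor terms of degrees $1,\dots,j+1$. The remainder is $O(\|\sigma\|\,|B|^{j+2})$, where $\|\sigma\|$ is the total variation.

Let $V$ be the span of the jets $J(p)$ of regular points. By continuity, $V$ contains both jets of a point with $|y|=1$. By analyticity in $p$, it contains the jet of every point of $\mathbb B$ taken with the branch $\rho_-$.

There are two cases.

*Case A: $\kappa>0$ or $j$ is even.* Choose the branch $\rho_-$ if $\kappa>0$, and $\rho_+$ otherwise. On the other side of $1$, the loss exceeds this branch by at least $c|t-1|^j$. The *wall points* are the $2D$ points $(\pm\beta e_a,e_b)\in\mathbb B$ with this branch, for a small fixed $\beta>0$. If $\nu_0$ is their counting measure, then $K_{\nu_0}(B)\ge c|B|^j$ by (1).

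*Case B: $\kappa<0$ and $j$ is odd.* Then $\rho=\min(\rho_-,\rho_+)$ near $1$, so $K_\sigma\le0$ for every positive $\sigma$. There are no wall points, and we set $\nu_0=0$.

**Lemma 6.** *Let $j\ge2$. There is a positive measure $\nu$, whose support consists of the wall points and finitely many regular points, such that*

1. *$F_\nu(U)>F_\nu(U_0)$ for all $U\ne U_0$;*
2. *$J(\nu)=-c_0\kappa\Phi_{j+1}$ for some $c_0>0$;*
3. *the partial derivatives of $p\mapsto J(p)$ at the regular atoms span $V$.*

*Moreover, for $1\le k\le j+1$ the space $V$ contains a polynomial $\Psi_k=\Phi_k+O(|B|^{k+1})$.*

*Proof.* We first compute $K_g$ for a bounded continuous invariant density $g$. Write $y=\sqrt{1+e}\,u$ with $|u|=1$, and let $z=-2xBu^\top$. A point contributes to $K_g$ only if $e$ and $t_p-1$ have opposite signs. Then $e=O(|B|)$ and $t_p-1=e+z+O(|B|^2)$.

The leading part of the integral over $e$ is $\kappa\int_{-z}^0(e+z)^j\,de=\kappa z^{j+1}/(j+1)$, for either sign of $z$. Integrating over $x$ and $u$ gives
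$$K_g(B)=\kappa\,c(g)\,\Phi_{j+1}(B)+o(|B|^{j+1}),\tag{5}$$
where $c(g)$ is linear in $g$ and $c(1)>0$.

For even $k\le j$, Lemma 5 and (5) show that a multiple of $J(g_{k/2})$ can serve as $\Psi_k$. For odd $k$, take $\Psi_k=0$.

Now put $k_0=\lceil(j+1)/2\rceil$ and $\mu=1+\epsilon g_{k_0}$, with a small $\epsilon>0$ such that $\mu\ge1/2$. The uniform density has a constant objective by rotation invariance. So $F_\mu=\mathrm{const}+\epsilon\Omega_{k_0}$. By (5), $\mu$ has property 2 when $\epsilon$ is small. In particular, $\Psi_{j+1}=\Phi_{j+1}\in V$.

*Clearing the breakpoint.* Let $\mu_h$ be the restriction of $\mu$ to $\big||y|^2-1\big|<h$, and put
$$\mu'=\mu-\mu_h+\epsilon'\nu_0+g.$$
Here $g$ is a density with $J(g)=J(\mu_h)-\epsilon'J(\nu_0)$. Since the jets of regular points span $V$, we can take $g$ supported on a fixed compact set of regular points, with $\|g\|_\infty=O(h+\epsilon')$.

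For small $h$ and $\epsilon'$, the measure $\mu'$ is positive and has the same jet as $\mu$. In a fixed neighborhood of $B=0$,
$$F_{\mu'}(U_B)-F_{\mu'}(U_0)=\epsilon\Omega_{k_0}(U_B)+O\big((h+\epsilon')|B|^{j+2}\big)+\big(\epsilon'K_{\nu_0}-K_{\mu_h}\big)(B).$$
The last term is nonnegative in Case B. In Case A it is nonnegative once $h$ is small relative to $\epsilon'$, because $|K_{\mu_h}|\le Ch|B|^j$. Outside the neighborhood, $F_{\mu'}-F_\mu=O(h+\epsilon')$. As $2k_0\le j+2$, we can arrange that
$$F_{\mu'}-F_{\mu'}(U_0)\ge\epsilon\Omega_{k_0}/2\quad\text{everywhere.}$$

*Discretizing.* Richter's theorem [21] says that the integrals of finitely many integrable functions against a positive measure are reproduced by a finitely supported positive measure on the same set. Cut the continuous part of $\mu'$ into pieces of small diameter, and replace each piece by atoms with the same mass and jet. Let $\nu$ be the result, including the wall atoms.

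The pieces stay away from $|y|=1$. So, as their diameters tend to zero, the change in $F-F(U_0)$ is $o(1)\,|B|^{j+2}$ in a fixed neighborhood of $U_0$, and $o(1)$ everywhere. Properties 1 and 2 follow.

*Property 3.* Suppose that a linear functional on $V$ kills the derivatives of $J$ at all regular points. Its value on $J(p)$ is then locally constant in $p$. The value is zero on $|y|<1$, since $J(0)=0$.

Each component of $|y|>1$ has a boundary point $(0,u)$ with $|u|=1$. There $t_p-1=O(|B|^2)$, so the two branches give the same jet, because $2j>j+1$. Thus the functional is zero.

Hence the derivatives at finitely many regular points span $V$. This is an open condition, and $\nu$ has atoms near these points when $h$ and the pieces are small. ∎

Properties 1–3 are first-order conditions on the atoms and weights. We may therefore take these to be fixed real algebraic numbers.

**Theorem 4.** *Assume SETH. Every spliced loss that is concave or continuously differentiable has exponent at least $r(d-r)$.*

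*Proof.* Apply Lemma 4 with $\phi(z)=\kappa z_+^j$. Put
$$T_1=\lceil6\sqrt D\,T\rceil,\qquad W=m^2T_1,\qquad \eta=T^{-C},$$
with $C$ a large constant. Write $B=\eta Z$ and $\zeta=T_1+|Z|$.

Every sphere contains a finite set on which each polynomial of degree at most $j+1$ has the same average as on the whole sphere [22]. Let $\mathcal D$ be the product of such sets in $\mathbb R^r$ and $\mathbb R^s$, with algebraic coordinates, viewed as a set of forms. Let $\mathcal D_l$ be an image of $\mathcal D$ under $O(r)\times O(s)$ that contains $f_l$. Write $\operatorname{av}$ for the average over all $l$ and $f\in\mathcal D_l$. Then $\operatorname{av}f^k=\Phi_k$ for $k\le j+1$.

For every $l$, every $f=(x,u)\in\mathcal D_l$ and every integer $|i|\le T_1$, take $C_0$ copies of the *tooth*
$$p=\big(-\lambda x/2,\ \sqrt{1-\lambda\eta i}\;u\big),$$
where $\lambda\in(0,1]$ is chosen below. For $f=f_l$, change the multiplicity by $c_{l,i}$. All teeth carry the branch $\rho_-$. There are $O(mT_1)=o(W)$ of them, and by (1),
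$$t_p(U_B)=1+\lambda\eta(f(Z)-i)+O(\eta^2\zeta^2).\tag{6}$$

To describe the unmodified teeth, let $\operatorname{Ber}_{j+1}$ be the Bernoulli polynomial and put
$$S(z)=\sum_{|i|\le T_1}(z-i)_+^j,\qquad \Pi(z)=\frac{\operatorname{Ber}_{j+1}(z+T_1+1)}{j+1}=\sum_{k=0}^{j+1}a_kz^k.$$
Then $a_k=O(T_1^{j+1-k})$ and $a_{j+1}=1/(j+1)$. For $z\ge-T_1$, telescoping gives $\sum_{i\ge-T_1}(z-i)_+^j=\Pi(z)+O(1)$. For $z<-T_1$ we have $S(z)=0$. Consequently
$$|S-\Pi|\le C\big(1+(|z|-T_1)_+^{j+1}\big),\qquad \Pi-S\ge c\,(|z|-T_1)_+^{j+1}-C\ \text{ for odd } j.\tag{7}$$

Put $m'=C_0m|\mathcal D|$ and $E=m'(\lambda\eta)^j$.

**Claim 2.** *One can choose $\lambda\ge T^{-O(1)}$, add $O(W)$ points, and compute a number $F_0$ such that*
$$F(U_{\eta Z})\le F_0+E\Big(\frac{H(Z)}{m'}+C\Big)\ \text{ for } |Z|\le T,\qquad \mathsf{Opt}\ge F_0+E\Big(\frac{\inf H}{m'}-C\Big).$$

Since $\Gamma/m'\to\infty$ and $W=T^{1+o(1)}$, Claim 2 and Lemma 4 give the required reduction.

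*Proof of Claim 2 for $j\ge2$.* Define $\lambda$ by $E=(j+1)c_0W\eta^{j+1}$. Then $\lambda^j=O(W\eta)$, so we can choose $\eta$ with $T_1^{j+2}(\lambda+\eta)=o(1)$. In particular, the teeth lie in $\mathbb B$.

Add each atom $p$ of $\nu$ with multiplicity $\lceil W\nu(p)\rceil$. In Case A, rescale the part $y$ of each wall point so that $|y|^2$ moves by $3\beta\eta T$ toward the side of its branch. We now move the regular atoms so that the jet of the whole instance becomes
$$-\kappa E\sum_{k=1}^{j+1}a_k\eta^{-k}\Psi_k.\tag{8}$$

This is possible for the following reason. The term $k=j+1$ of (8) equals $WJ(\nu)$, and the other terms are $O(W\eta T_1)$. The present jet is also $WJ(\nu)+o(W)$, and both lie in $V$. By property 3 and the inverse function theorem, displacements of size $o(1)$ achieve (8) exactly. The usual contraction iteration computes them to $O(\log T)$ bits in $O(\log T)$ steps.

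Now $F/W\to F_\nu$ uniformly. By property 1, for any fixed $b>0$ and large $N$, the minimum is attained with $|B|\le b$. Take $b$ so small that no regular atom crosses the breakpoint in this region. The constants below do not depend on $b$.

By (6) and $j\ge2$, a tooth contributes
$$\kappa(\lambda\eta)^j(f(Z)-i)_+^j+O\big((\eta\zeta)^{j+1}(\lambda+\eta\zeta)\big)$$
to $K$. By (8) and the Taylor remainder,
$$\tilde F(B)=F_0-\kappa E\operatorname{av}\Pi(f(Z))+O(E\eta\zeta^{j+2}),\qquad\text{where } F_0=\tilde F(0)+\kappa Ea_0.$$
Let $K_{\rm w}\ge0$ be the contribution of the wall points. Adding up, we obtain
$$\frac{F(U_B)-F_0}{E}-\frac{H(Z)}{m'}=\kappa\operatorname{av}(S-\Pi)(f(Z))+\frac{K_{\rm w}(B)}E+O\big(\zeta^{j+1}(\lambda+\eta\zeta)\big).\tag{9}$$

For $|Z|=O(T_1)$, the error term is $o(1)$. For $|Z|\le T$, no wall point crosses the breakpoint, so the right side of (9) is $O(1)$ by (7). This proves the first inequality. For the second, we show that the right side is at least $-C$ whenever $|B|\le b$.

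In Case A, this is clear from (7) for $|Z|\le T_1$. Otherwise some entry of $Z$ has absolute value at least $|Z|/\sqrt D\ge6T$. By (1), some wall point then crosses the breakpoint by $\Omega(|B|)$. Hence
$$K_{\rm w}/E\ge c|Z|^j/\eta\ge c|Z|^{j+1}/b.$$
The other two terms are $O(|Z|^{j+1})$, so a small $b$ suffices.

In Case B, the first term is always at least $-C$ by (7). This settles $|Z|\le2\sqrt D\,T_1$. Since $\Phi_2(Z)=|Z|^2/D$, each $\mathcal D_l$ contains a form with $|f(Z)|\ge|Z|/\sqrt D$. For larger $Z$, the first term is therefore at least $c|Z|^{j+1}-C$. The error is $O((\lambda+b)|Z|^{j+1})$, so again a small $b$ suffices.

*Proof of Claim 2 for $j=1$.* Here $\rho$ is not continuously differentiable, so it is concave. Thus $\kappa<0$, $\rho'(0)>0$, $\rho$ is Lipschitz, and $\rho(t)\ge c\min(t,1)$. Take $\lambda=1$. Add $W$ copies of each point $(\Lambda e_a,0)$ with $a\le r$, where
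$$W\rho'(0)\Lambda^2\eta^2=|\kappa|E/(2D).$$

First let $|Z|\le T_1^2$. The added points contribute
$$|\kappa|E|Z|^2/(2D)=-\kappa E\big(\operatorname{av}\Pi(f(Z))-a_0\big),$$
up to an error $T^{O(1)}\eta^2$. The linear Taylor term of a tooth is $\rho_-'(1)f(B)+O(\eta T_1|B|)$. The main terms cancel, because $\Phi_1=0$ and $\sum_ic_{l,i}=0$.

Together with (6), this gives (9) with $F_0$ defined as before, with $K_{\rm w}=0$, and with error $T^{O(1)}\eta$. The exponent in $T^{O(1)}$ does not depend on $\eta$, so this error can be made $o(1)$. By (7), both required bounds hold on this region.

Outside it, $\Delta=|P_U-P_{U_0}|\ge c\eta T_1^2$. The added points then cost at least
$$cW\min(\Lambda^2\Delta^2,1)\ge c\min(mT_1^2\Delta,\ W).$$
The cost of the teeth differs from its value at $U_0$ by $O(mT_1\Delta)$, and $\Delta=O(1)$. Hence $F(U)>F(U_0)$, and the minimum lies in the region already considered. This proves Claim 2 and the theorem. ∎

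Theorems 1–4 give the dichotomy. For a polynomial loss, $F$ is itself a polynomial of bounded degree in $P_U$, so Proposition 1 gives exponent $1$.

**Corollary 1.** *Assume SETH and fix $1\le r<d$. Every smooth robust loss has exponent exactly $r$, and every spliced robust loss has exponent exactly $r(d-r)$. For rational $p>0$, the sum of $p$-th powers of distances has exponent $1$ if $p$ is an even integer, and exponent $r$ otherwise.*
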